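# An anisotropic Poisson kernel distribution and its worst case as a rejection envelope

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Poisson kernel-based and the angular central Gaussian densities on the sphere $\mathbb S^{d-1}$, $d\ge2$, are both quadratic polynomials raised to the power $-d/2$. We show that every positive quadratic gives a tractable distribution in this way. After one scalar equation is solved, the normalizing constant and the mean are explicit and sampling needs no rejection. Among positive exponents, $d/2$ is the smallest whose normalizing constant is algebraic in the quadratic. We then use the family as an envelope for densities proportional to $g(Q(x))$, where $Q$ is any quadratic, $g$ is continuously differentiable with $g'<0$, and $\log g$ and $g^{-2/d}$ are convex. All Fisher–Bingham distributions are covered. For the best hat function of the form $(\lambda_0+\lambda_1Q)^{-d/2}$ we determine the worst-case rejection constant exactly in every dimension. It is below $1.52\sqrt d$, and on $\mathbb S^2$ the acceptance probability always exceeds 40%.

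**Keywords and phrases:** Rejection sampling, Poisson kernel, angular central Gaussian distribution, Fisher–Bingham distribution, spherical distributions.

## 1. Introduction

Models for directional data are easiest to use when their densities can be evaluated and sampled directly. Two such models are the Poisson kernel-based distribution (PKBD) of Golzy and Markatou (2020) and the angular central Gaussian (ACG) distribution (Tyler, 1987). The first is rotationally symmetric and the second antipodally symmetric. The Fisher–Bingham family is free of both restrictions, but its normalizing constant is in general not elementary.

Such distributions are commonly sampled by rejection. One draws from a density proportional to a hat function that lies above the target. The ratio $\mathcal R$ of the integrals of hat and target is the rejection constant, and it equals the expected number of trials.

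Sablica, Hornik and Leydold (2023) sample the PKBD with ACG envelopes and prove $\mathcal R\le2\sqrt{ed}$. Sablica and Hornik (2026) remove the rejection step by a random chord construction, which goes back to Malmheden (1934); see also Agranovsky, Khavinson and Shapiro (2010). For the Bingham distribution, ACG envelopes are due to Kent, Ganeiber and Mardia (2018), and Ge et al. (2021) give another exact sampler whose cost is polynomial in the dimension and the concentration. Power (2026a) proves that the ACG envelope has a rejection constant of order at most $\sqrt d$ for all Bingham parameters, and asks for a similar guarantee in the Fisher–Bingham case.

The calculations of Sablica, Hornik and Leydold (2023) are explicit because their target and their envelope happen to have the same exponent $-d/2$. We ask whether there is a reason for this: *are the PKBD and the ACG distribution two cases of one tractable family?*

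They are, and the family has as many parameters as the Fisher–Bingham family. Section 2 gives its normalizing constant, its first two moments and a direct sampler, and shows what singles out the exponent. The closest earlier model is that of Kato and Jones (2013), a normalized product of two Poisson kernels. It coincides with our family on the circle and is a proper subfamily for $d\ge3$.

Sections 3 and 4 use the family as an envelope. Our main result, Theorem 4, gives the exact worst-case rejection constant of the resulting sampler over the class of targets described in the abstract. In particular it provides the guarantee that Power asks for, which ACG envelopes cannot provide even in a fixed dimension.

The proofs are collected in Appendix A.

## 2. Anisotropic Poisson kernel distribution

Throughout, $d\ge2$, densities refer to the uniform distribution $\upsilon_d$ on $\mathbb S^{d-1}$, and a *quadratic* is a real polynomial of degree at most two. For $\|a\|<1$ and positive definite $\Omega$, the PKBD and ACG densities are

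$$f_{\rm PKBD}(x|a)=\frac{1-\|a\|^2}{\|x-a\|^d},\qquad f_{\rm ACG}(x|\Omega)=\frac{\det(\Omega)^{1/2}}{(x'\Omega x)^{d/2}}.$$

We define the *anisotropic Poisson kernel* (APK) by

$$f_{\rm APK}(x|a,\Omega)=\frac{(1-\|a\|^2)\det(\Omega)^{1/2}}{\big((x-a)'\Omega(x-a)\big)^{d/2}},\qquad x\in\mathbb S^{d-1}.\tag{1}$$

This is the PKBD for $\Omega=I$ and the ACG distribution for $a=0$. That the two normalizing constants simply multiply is seen by giving the chord of Sablica and Hornik (2026) an ACG direction.

**Algorithm 1** Generator for the APK distribution with parameters $a$ and $\Omega$

1. Sample $Z\sim N(0,\Omega^{-1})$ and set $V\leftarrow Z/\|Z\|$.
2. Set $r_\pm\leftarrow\sqrt{(a'V)^2+1-\|a\|^2}\mp a'V$.
3. Return $X\leftarrow a+r_+V$ with probability $r_-/(r_++r_-)$, and $X\leftarrow a-r_-V$ otherwise.

**Theorem 1.** *The output of Algorithm 1 has density (1). Moreover,*

$$E(X)=a,\qquad \operatorname{Cov}(X)=(1-\|a\|^2)\,E(VV').$$

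Since $x'x=1$, every quadratic agrees on the sphere, up to an additive constant, with

$$Q(x)=x'Ax-2b'x,\tag{2}$$

where $A$ is symmetric with eigenvalues $0=\alpha_1\le\alpha_2\le\dots\le\alpha_d$. Let $b_i$ be the coordinates of $b$ in a corresponding orthonormal eigenbasis. As in the trust region problem (Moré and Sorensen, 1983), put

$$\Omega_\tau=A+\tau I,\qquad a_\tau=\Omega_\tau^{-1}b,\qquad\varphi(\tau)=\tau+\sum_i\frac{b_i^2}{\alpha_i+\tau},$$

where terms with $b_i=0$ are omitted. The function $\varphi$ is convex on $(0,\infty)$. Let $\tau_0=\inf\{\tau>0:\varphi'(\tau)>0\}$ and $c_0=\varphi(\tau_0)$.

**Theorem 2.** *The minimum of $Q$ on the sphere is $-c_0$. For $c>c_0$, let $\tau$ be the unique solution of $\varphi(\tau)=c$ in $(\tau_0,\infty)$. Then the density proportional to $(Q+c)^{-d/2}$ is $f_{\rm APK}(\cdot|a_\tau,\Omega_\tau)$, and*

$$\int(Q+c)^{-d/2}\,d\upsilon_d=\frac1{\varphi'(\tau)}\prod_{i=1}^d(\alpha_i+\tau)^{-1/2}.\tag{3}$$

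The APK densities are therefore exactly the normalized functions $P^{-d/2}$, with $P$ a quadratic that is positive on the sphere. In the model of Kato and Jones (2013), $P$ is a product of two affine functions, so Algorithm 1 samples that model too.

The family can also fit any nondegenerate first and second moments.

**Proposition 1.** *For every distribution on $\mathbb S^{d-1}$ with nonsingular covariance matrix, exactly one APK distribution has the same mean and covariance matrix.*

The next result explains the exponent. Recall that a function is *semialgebraic* if its graph is described by finitely many polynomial equations and inequalities.

**Theorem 3.** *Let $\xi>0$. On the set of quadratics $P$ that are positive on the sphere, $\int P^{-\xi/2}\,d\upsilon_d$ is a semialgebraic function of the coefficients of $P$ if and only if $\xi\in\{d,d+2,d+4,\dots\}$.*

## 3. Simulating with APK envelopes

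Let $Q$ be as in (2) and nonconstant on the sphere. We call a positive function $g$ on the interval $Q(\mathbb S^{d-1})$ *admissible* if it is continuously differentiable, $g'<0$, and both $\log g$ and $g^{-2/d}$ are convex. Our targets are the densities proportional to $g(Q(x))$ with $g$ admissible. Examples are the following.

- The shape $g(u)=e^{-u}$ gives all nonuniform Fisher–Bingham distributions.
- The shape $g(u)=(u+c)^{-\xi/2}$, with $c>c_0$ and $\xi\ge d$, gives the densities proportional to $\|x-\rho\mu\|^{-\xi}$ and their anisotropic versions. The spherical Cauchy distribution (Kato and McCullagh, 2020) is one of them.
- Products of admissible shapes are admissible.

ACG envelopes are not sufficient for this class.

**Proposition 2.** *There is a constant $C_d>0$ such that, for all $L\ge1$, every ACG envelope of the density proportional to $\exp(-L(x_1-1/2)^2)$ has rejection constant at least $C_d\sqrt L$.*

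Following transformed density rejection (Hörmann, 1995), we bound $g^{-2/d}$ from below by a tangent. By Theorem 2 the resulting hat is a multiple of an APK density. To locate the best tangent, define for $\tau>\tau_0$

$$t(\tau)=\frac1{\varphi'(\tau)}\left(\frac12\sum_i\frac1{\alpha_i+\tau}+\frac{\varphi''(\tau)}{\varphi'(\tau)}\right),\qquad q(\tau)=\frac d{2t(\tau)}-\varphi(\tau).$$

**Proposition 3.** *Let $g$ be admissible. Then $q(\tau)\in Q(\mathbb S^{d-1})$ for all $\tau>\tau_0$, and the equation*

$$t(\tau)=-\frac{g'(q(\tau))}{g(q(\tau))}\tag{4}$$

*has a root in $(\tau_0,\infty)$. For any such root, with $q=q(\tau)$ and $c=\varphi(\tau)$,*

$$g(Q(x))\le g(q)\left(\frac{q+c}{Q(x)+c}\right)^{d/2},\qquad x\in\mathbb S^{d-1}.\tag{5}$$

*This hat has the smallest rejection constant among all hats of the form $(\lambda_0+\lambda_1Q)^{-d/2}$.*

We denote this rejection constant by $\mathcal R_{g,Q}$.

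**Algorithm 2** Generator for the density proportional to $g(Q(x))$ using APK envelopes

1. Diagonalize $A$ and find a root $\tau$ of (4). Set $q\leftarrow q(\tau)$ and $c\leftarrow\varphi(\tau)$.
2. Sample $X$ by Algorithm 1 with parameters $a_\tau,\Omega_\tau$, and sample $U\sim U(0,1)$.
3. If $U\le\dfrac{g(Q(X))}{g(q)}\left(\dfrac{Q(X)+c}{q+c}\right)^{d/2}$, return $X$. Otherwise go to step 2.

In the eigenbasis each trial takes $O(d)$ operations and one evaluation of $g$. For Fisher–Bingham targets, (4) reads $t(\tau)=1$. If in addition $b=0$, we recover the Bingham sampler of Kent, Ganeiber and Mardia (2018).

## 4. Worst-case rejection constant

Let $v_*$ be the largest $v>0$ such that

$$2v\left(1+\sqrt{\frac v{v+w}}\right)\le1+e^{-w}\qquad\text{for all }w\ge0.\tag{6}$$

We show in the appendix that $0.390<v_*<0.392$. Numerically, $v_*\approx0.3911$. Put

$$K(v)=\frac{\sqrt\pi\,e^v}{2v^{3/2}},\qquad\kappa_d=\frac1{\Gamma(d/2)}\left(\frac d{2e}\right)^{d/2}.$$

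**Theorem 4.** *Let $d\ge2$.*

*(1) Over all nonconstant $Q$ and all admissible $g$,*

$$\sup\mathcal R_{g,Q}=K(v_*)\,\kappa_d<1.52\sqrt d.$$

*(2) Over those pairs for which $b_1=0$ or $\alpha_2=0$,*

$$\sup\mathcal R_{g,Q}=K(1/2)\,\kappa_d=\sqrt{2\pi e}\,\kappa_d\le\sqrt{ed/2}.$$

*Both suprema are unchanged if only Fisher–Bingham targets are allowed.*

**Table 1.** *The two suprema of Theorem 4, evaluated from the formulas.*

| $d$ | 2 | 3 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| all $Q$ | 1.97 | 2.48 | 3.27 | 4.70 | 15.1 | 47.8 |
| $b_1=0$ or $\alpha_2=0$ | 1.52 | 1.91 | 2.52 | 3.63 | 11.6 | 36.9 |

The worst case in (1) is approached by Fisher–Bingham densities with two narrow antipodal modes whose log-heights differ by about $3.41$. The lower mode then carries little probability but still takes up a sizeable part of the hat.

Part (2) covers the Kent, Bingham and von Mises–Fisher distributions. Its constant is the one that Kent, Ganeiber and Mardia (2018, preprint version, Section 3) observed empirically to be the worst for Bingham targets. For $A=0$ the envelope is a PKBD. Thus PKBD envelopes work for von Mises–Fisher targets at all concentrations, whereas the reverse fails (Sablica, Hornik and Leydold, 2023, Theorem 2). For these particular targets the Ulrich–Wood sampler has the stronger guarantee of a bound independent of $d$ (Power, 2026b).

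The proof of Theorem 4 reduces an arbitrary quadratic to the case of two modes. For $z>0$ and $\Delta\ge0$ let

$$G(z)=\int(Q+c_0+z)^{-d/2}\,d\upsilon_d,\qquad G_\Delta(z)=z^{-1/2}+(z+\Delta)^{-1/2}.$$

Up to a constant, $G_\Delta$ is the limit of $G$ when $Q$ has two equally narrow local minima whose values differ by $\Delta$. It turns out that every $G$ has such a factor.

**Proposition 4.** *For every $Q$ there are a number $\Delta\ge0$ and a measure $\nu$ on $[0,\infty)$ such that*

$$G(z)=G_\Delta(z)\int e^{-zu}\,\nu(du),\qquad z>0,$$

*and $F(u)=\nu([0,u])$ is finite, positive and log-concave on $(0,\infty)$. If $b_1=0$ or $\alpha_2=0$, one can take $\Delta=0$.*

## 5. Conclusions

The PKBD and the ACG distribution belong to one family, which keeps their explicit normalization and their direct sampling and can match any mean and nonsingular covariance on the sphere. Used as an envelope, it gives a single exact algorithm for all admissible targets, with fewer than $1.52\sqrt d$ expected trials.

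Theorem 4 is sharp for hats of the form $(\lambda_0+\lambda_1Q)^{-d/2}$. We do not claim that these hats are always optimal among all APK envelopes, and we have not compared running times.

## Appendix A: Proofs

**Proof of Theorem 1.** The direction $V$ has density $f_{\rm ACG}(\cdot|\Omega)$. Both candidate points lie on the sphere, and $r_+r_-=1-\|a\|^2$. The map $v\mapsto x=a+r_+v$ is a bijection of the sphere, and the solid angle formula gives

$$\upsilon_d(dv)=\frac{x'(x-a)}{\|x-a\|^d}\,\upsilon_d(dx),\qquad x'(x-a)=r_+(a'v+r_+)=\frac{r_+(r_++r_-)}2.$$

The point $x$ can be returned from the direction $v$ or from $-v$. These have the same density, and each selects $x$ with probability $r_-/(r_++r_-)$. So the density of $X$ at $x$ is

$$2f_{\rm ACG}(v|\Omega)\,\frac{r_-}{r_++r_-}\,\frac{r_+(r_++r_-)}{2\|x-a\|^d}=f_{\rm ACG}(v|\Omega)\,\frac{1-\|a\|^2}{\|x-a\|^d}.$$

With $v=(x-a)/\|x-a\|$ this is (1). Given $V$, the vector $X-a$ has mean zero and second moment $r_+r_-VV'$, which gives the moments. □

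**Proof of Theorem 2.** The function $\varphi$ increases from $c_0$ to $\infty$ on $(\tau_0,\infty)$. On this interval $1-\|a_\tau\|^2=\varphi'(\tau)>0$, and for $\|x\|=1$,

$$(x-a_\tau)'\Omega_\tau(x-a_\tau)=Q(x)+\tau+b'\Omega_\tau^{-1}b=Q(x)+\varphi(\tau).$$

Hence $Q+c>0$ on the sphere, and Theorem 1 gives the density and (3).

Now let $\tau\downarrow\tau_0$. Either $\tau_0=0$ or $\varphi'(\tau_0)=0$, and $\varphi'\le1$. Since $\alpha_1=0$, the right side of (3) tends to infinity in both cases. So the nonnegative function $Q+c_0$ has a zero on the sphere. □

**Proof of Proposition 1.** A distribution on the sphere with mean $a$ has a covariance matrix of trace $1-\|a\|^2$. By Theorem 1 it suffices to show the following: for every positive definite $S$ of trace one, there is exactly one $\Omega$ with $\det\Omega=1$ and

$$\int xx'(x'\Omega x)^{-d/2}\,d\upsilon_d=S.\tag{7}$$

Taking traces shows that (7) itself forces $\det\Omega=1$.

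Let $\ell(u)=-\log u$ if $d=2$, and $\ell(u)=u^{1-d/2}/(d/2-1)$ otherwise. The solutions of (7) are the stationary points of

$$\Psi(\Omega)=\operatorname{tr}(S\Omega)+\int\ell(x'\Omega x)\,d\upsilon_d.$$

This function is strictly convex on the positive definite cone, which gives uniqueness. On the closed cone it is lower semicontinuous and tends to infinity with $\|\Omega\|$, so it has a minimizer.

If $\Omega$ is singular, then $\Psi(\Omega+\varepsilon I)\to\Psi(\Omega)$ as $\varepsilon\downarrow0$, and the derivative in $\varepsilon$ is $1-\det(\Omega+\varepsilon I)^{-1/2}<0$ for small $\varepsilon$. The minimizer is therefore positive definite, and it solves (7). □

**Proof of Theorem 3.** We use three standard facts (Bochnak, Coste and Roy, 1998). Semialgebraic functions remain semialgebraic under differentiation and under finite pointwise limits in a parameter. A semialgebraic function of $\varepsilon$ that is unbounded as $\varepsilon\downarrow0$ grows like a power of $1/\varepsilon$. An analytic semialgebraic function on an interval is algebraic.

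For $\xi=d$ the integral is semialgebraic by Theorem 2. Differentiation in the constant coefficient of $P$ replaces $\xi$ by $\xi+2$. This proves sufficiency.

Conversely, suppose that the integral is semialgebraic, and put $m=(\xi-d)/2$. If $m$ is a negative integer, then $\xi\in\{1,\dots,d-2\}$. Under $\upsilon_d$, the vector $(x_1,\dots,x_\xi)$ has a bounded density that is continuous and positive at the origin. So $\int(\varepsilon+x_1^2+\dots+x_\xi^2)^{-\xi/2}d\upsilon_d$ has exact order $\log(1/\varepsilon)$, a contradiction.

If $m$ is not an integer, we may assume $m>0$ after differentiating. For $z<1$ take

$$P_L=x_1^2+(1-z)x_2^2+L(x_3^2+\dots+x_d^2).$$

Under $\upsilon_d$, the vector $(x_3,\dots,x_d)$ is uniform on the unit ball and independent of the polar angle $\theta$ of $(x_1,x_2)$. Rescale this vector by $\sqrt L$. By dominated convergence, $L^{(d-2)/2}\int P_L^{-\xi/2}d\upsilon_d$ tends, as $L\to\infty$, to a positive constant times

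$$\frac1{2\pi}\int_0^{2\pi}(1-z\sin^2\theta)^{-m-1}\,d\theta={}_2F_1(m+1,\tfrac12;1;z).$$

This function would thus be algebraic. A hypergeometric equation with parameters $a,b,c$ has irreducible monodromy if none of $a$, $b$, $c-a$, $c-b$ is an integer (Beukers, 2007), and this holds here. The analytic continuations of our function therefore span all solutions, so all solutions are algebraic. But for $c=1$ there is a solution with a logarithmic singularity at zero, a contradiction. □

**Proof of Proposition 2.** Here $C$ denotes constants that depend only on $d$. The integral of $\exp(-L(x_1-1/2)^2)$ is at most $C/\sqrt L$. So the normalized density is at least $\sqrt L/C$ on the set $\{x\in\mathbb S^{d-1}:x_1=1/2\}$, which contains a basis of $\mathbb R^d$.

For a hat $\mathcal Rf_{\rm ACG}$, the function $(\mathcal Rf_{\rm ACG})^{-1/d}$ is the restriction of a norm to the sphere. This norm is at most $CL^{-1/(2d)}$ on the basis, and hence, with a larger $C$, on the whole sphere. Thus $\mathcal Rf_{\rm ACG}\ge\sqrt L/C$ everywhere, and integration gives the claim. □

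**Proof of Proposition 3.** Let $c=\varphi(\tau)$. Differentiating the logarithm of (3) in $c$ gives

$$t(\tau)=\frac d2\,\frac{\int(Q+c)^{-d/2-1}\,d\upsilon_d}{\int(Q+c)^{-d/2}\,d\upsilon_d}.$$

Equivalently,

$$\int(Q-q(\tau))(Q+c)^{-d/2-1}\,d\upsilon_d=0,\tag{8}$$

so $q(\tau)$ lies in the range of $Q$. The right side of (4) therefore stays in a compact subset of $(0,\infty)$. The left side tends to zero as $\tau\to\infty$. It is at least $1/(2\tau\varphi'(\tau))$, which tends to infinity as $\tau\downarrow\tau_0$. Hence (4) has a root.

At a root, $\ell_*(u)=g(q)^{-2/d}(u+c)/(q+c)$ is the tangent of the convex function $g^{-2/d}$ at $q$. This gives (5).

Let $\ell(Q)^{-d/2}$ be another hat, with $\ell$ affine and positive on the range of $Q$. Then $\ell(q)\le\ell_*(q)$. By convexity of $u^{-d/2}$ and by (8),

$$\int\ell(Q)^{-d/2}d\upsilon_d-\int\ell_*(Q)^{-d/2}d\upsilon_d\ \ge\ \frac d2\big(\ell_*(q)-\ell(q)\big)\int\ell_*(Q)^{-d/2-1}d\upsilon_d\ \ge\ 0.\qquad\square$$

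**Proof of Proposition 4.** Both $G$ and $G_\Delta$ are analytic on $\mathbb C\setminus(-\infty,0]$. We compare their arguments in the upper half-plane $\mathbb H$.

*Step 1: the inverse of $\varphi$.* The map constructed here is familiar from free convolution (Biane, 1997). For $z\in\mathbb H$, the equation $\varphi(\tau)=c_0+z$ is a monic polynomial equation of fixed degree with no real root. Its number of roots in $\mathbb H$ is therefore constant. For large imaginary $z$, one root is close to $c_0+z$. The others are close to the poles of $\varphi$ and lie below the real axis, because the residues are positive.

So there is exactly one root $\Phi(z)\in\mathbb H$, and it is simple. The function $\Phi$ is analytic, and by continuity of roots it extends continuously to the real axis. For $z>0$ it equals the solution $\tau>\tau_0$ of Theorem 2, since $\varphi'>0$ there.

Put $J(\tau)=\sum b_i^2/|\tau+\alpha_i|^2$. Then

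$$\operatorname{Im}\varphi(\tau)=(1-J(\tau))\operatorname{Im}\tau,\qquad|\varphi'(\tau)-1|\le J(\tau).$$

On $\mathbb H$ we thus have $J(\Phi)<1$, $\operatorname{Re}\varphi'(\Phi)>0$ and $\operatorname{Re}\Phi'>0$. By analytic continuation of (3), $G$ has no zero in $\mathbb H$, and

$$\Theta(z):=-\arg G(z)=\arg\varphi'(\Phi(z))+\frac12\sum_i\arg(\Phi(z)+\alpha_i)$$

is harmonic with values in $(-\pi/2,(d+1)\pi/2)$. Its boundary values vanish on $(0,\infty)$.

For $s>0$ write $\tau_s=\Phi(-s)$. Then $\varphi(\tau_s)=c_0-s$, and $\operatorname{Re}\tau_s$ is nonincreasing in $s$. Except for the finitely many $s$ with $\varphi'(\tau_s)=0$ or $\tau_s\in\{-\alpha_1,\dots,-\alpha_d\}$, the function $\Theta$ extends continuously to $-s$.

*Step 2: boundary values on the negative axis.* Suppose first that $\tau_s$ is real and $s$ is not exceptional. Then $\tau_s<0$, because $\varphi\ge c_0$ on $(0,\infty)$, and $\varphi'(\tau_s)>0$. Hence $\Theta(-s)\ge\pi/2$.

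Now suppose that $\tau=\tau_s$ is not real. Then $J(\tau)=1$. Write $\tau+\alpha_j=r_je^{i\theta_j}$ and $p_j=b_j^2/r_j^2$, so that $\sum p_j=1$. Define

$$\bar\alpha=\frac{\sum p_j\alpha_j/r_j^2}{\sum p_j/r_j^2},\qquad\beta=\frac{\alpha_2r_1}{r_1+r_2},\qquad\psi=\frac{\theta_1+\theta_2}2,\qquad\chi=\frac{\theta_1-\theta_2}2.$$

Direct calculation gives

$$\varphi'(\tau)=2i\operatorname{Im}(\tau)\,(\bar\tau+\bar\alpha)\sum_j\frac{p_j}{r_j^2},\qquad\tau+\beta=\frac{r_1r_2}{r_1+r_2}\big(e^{i\theta_1}+e^{i\theta_2}\big),$$

where $\bar\tau$ is the complex conjugate. In particular $\arg(\tau+\beta)=\psi$. Dropping $\theta_3,\dots,\theta_d$, we obtain

$$\Theta(-s)\ge\frac\pi2-\arg(\tau+\bar\alpha)+\arg(\tau+\beta).$$

Call $s$ *deficient* if $\tau_s$ is not real and $\bar\alpha<\beta$. Since $\bar\alpha\ge0$, for all but finitely many $s$ we have

$$\Theta(-s)\ge\begin{cases}\pi/2-\chi,&s\text{ deficient},\\ \pi/2,&\text{otherwise}.\end{cases}\tag{9}$$

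Let $\Delta$ be the supremum of the deficient values, or zero if there are none. It is finite because $\varphi$ is bounded on the compact set $\{J=1\}$. If $b_1=0$ or $\alpha_2=0$, then $\bar\alpha\ge\alpha_2\ge\beta$, so $\Delta=0$.

*Step 3: if $s_1<s_2$ are deficient, then $\sin^2\chi\le s_1/s_2$ at $\tau_{s_1}$.* Here $b_1\ne0$ and $\alpha_2>0$, so $\tau_0>0$ and $0<\beta<\alpha_2$.

We need one identity. If $J(\tau)=1$ and $u$ is real and not a pole of $\varphi$, then

$$\varphi(u)-\varphi(\tau)=|\tau-u|^2\sum_j\frac{p_j}{\alpha_j+u}.\tag{10}$$

Indeed, $\varphi(\tau)=2\operatorname{Re}\tau+\sum p_j\alpha_j$, and (10) follows on inserting

$$r_j^2=(\alpha_j+u)^2+2(\alpha_j+u)(\operatorname{Re}\tau-u)+|\tau-u|^2$$

into $\varphi(u)=u+\sum p_jr_j^2/(\alpha_j+u)$.

Write $\tau=\tau_{s_1}$ and $\sigma=\tau_{s_2}$.

(a) We show that $\beta(\tau)\le\beta(\sigma)$. The function $\delta(u)=|\tau+u|^2-|\sigma+u|^2$ is affine, and it is nondecreasing because $\operatorname{Re}\tau\ge\operatorname{Re}\sigma$. Convexity of the reciprocal gives

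$$0=J(\tau)-J(\sigma)\ge-\sum_j\frac{b_j^2\,\delta(\alpha_j)}{|\sigma+\alpha_j|^4},$$

that is, $\delta(\bar\alpha(\sigma))\ge0$. Exchanging the two points gives $\delta(\bar\alpha(\tau))\le0$. As $\bar\alpha(\tau)\ge0$ and $\bar\alpha(\sigma)<\alpha_2$, we get $\delta(0)\le0\le\delta(\alpha_2)$. So $r_1(\tau)\le r_1(\sigma)$ and $r_2(\tau)\ge r_2(\sigma)$, which proves the claim.

(b) We show that $\varphi(-u)\le\varphi(\sigma)$ for $0<u\le\beta(\sigma)$. In this part all quantities are evaluated at $\sigma$. Let $\varepsilon=\alpha_2/(r_1+r_2)$, which is at most one by the triangle inequality. Then $\beta=\varepsilon r_1$, and for $j\ge2$,

$$\varepsilon r_j\le\varepsilon r_2+\alpha_j-\alpha_2=\alpha_j-\beta.$$

Using $\bar\alpha<\beta$ for the strict inequality,

$$\varepsilon^2\,\frac{p_1}\beta=\frac{p_1\beta}{r_1^2}>\sum_{j\ge2}\frac{p_j(\alpha_j-\beta)}{r_j^2}\ge\varepsilon^2\sum_{j\ge2}\frac{p_j}{\alpha_j-\beta}.$$

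So $\sum_jp_j/(\alpha_j-u)$ is negative at $u=\beta$. It is increasing in $u$, and hence negative on $(0,\beta]$. Now (10) proves the claim.

(c) From here on all quantities are evaluated at $\tau$. By (a), (b) and (10),

$$s_2-s_1=\varphi(\tau)-\varphi(\sigma)\le\varphi(\tau)-\varphi(-\beta)\le p_1\frac{|\tau+\beta|^2}\beta.$$

Since $\arg(\tau+\beta)=\psi$, we have $|\tau+\beta|\sin\psi=r_1\sin\theta_1$ and $\beta\sin\psi=r_1\sin\chi$. As $\beta\le r_1$, the second relation gives $\sin\psi\ge\sin\chi$. Therefore

$$s_2-s_1\le\frac{p_1r_1\sin^2\theta_1}{\sin\psi\,\sin\chi}\le\frac{p_1r_1\sin^2\theta_1}{\sin^2\chi}.$$

On the other hand, (10) with $u=\tau_0$ gives

$$s_1\ge p_1\frac{|\tau-\tau_0|^2}{\tau_0}=p_1\left(\frac{r_1^2}{\tau_0}+\tau_0-2r_1\cos\theta_1\right)\ge4p_1r_1\sin^2\frac{\theta_1}2.$$

Dividing, and using $0<\chi\le\theta_1/2<\pi/2$,

$$\frac{s_2-s_1}{s_1}\le\frac{\cos^2(\theta_1/2)}{\sin^2\chi}\le\cot^2\chi.$$

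This is the assertion of Step 3.

*Step 4: the factorization.* By Step 3, $\chi\le\arcsin\sqrt{s/\Delta}$ at every deficient $s$; for $s=\Delta$ this is trivial. The function $\Theta_\Delta=-\arg G_\Delta$ takes values in $[0,\pi/2]$ on $\mathbb H$. Its boundary value at $-s$ is $\pi/2-\arcsin\sqrt{s/\Delta}$ for $0<s<\Delta$ and $\pi/2$ for $s>\Delta$, and it vanishes on $(0,\infty)$.

By (9), the bounded harmonic function $\Theta-\Theta_\Delta$ has nonnegative boundary values except at finitely many points. Hence $0\le\Theta-\Theta_\Delta\le d\pi$ on $\mathbb H$.

It follows that $B=(G/G_\Delta)^{1/d}$ is analytic on $\mathbb C\setminus(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $\operatorname{Im}B\le0$ on $\mathbb H$. Every such function is a Stieltjes function (Schilling, Song and Vondraček, 2012, Chapter 7), that is,

$$B(z)=m+\int_{[0,\infty)}\frac{\eta(dy)}{z+y}$$

for some $m\ge0$ and some positive measure $\eta$. So $B$ is the Laplace transform of a nonzero measure $\nu_1$ consisting of the mass $m$ at zero and the nonincreasing density $\int e^{-uy}\eta(dy)$. Its distribution function $F_1$ is finite, positive and concave on $(0,\infty)$.

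Take $\nu=\nu_1^{*d}$. The measure $\nu_1$ is the image of Lebesgue measure on $(0,F_1(\infty))$ under the convex function $\zeta(w)=\inf\{u\ge0:F_1(u)\ge w\}$. Thus $F(u)$ is the volume of

$$\Big\{w\in(0,F_1(\infty))^d:\ \sum_i\zeta(w_i)\le u\Big\}.$$

These sets are parallel sections of a convex set. Their volumes are finite and positive for $u>0$, and log-concave in $u$ by the Brunn–Minkowski inequality. □

**Proof of Theorem 4.**

*Step 1: reduction to Fisher–Bingham targets.* Let $\tau$ solve (4), and put $t=t(\tau)$ and $q=q(\tau)$. By log-convexity, $g(u)\ge\tilde g(u):=g(q)e^{-t(u-q)}$. The same $\tau$ solves (4) for $\tilde g$ and gives the same hat (5). So $\mathcal R_{g,Q}\le\mathcal R_{\tilde g,Q}$. Replacing $Q$ by $tQ$, which preserves the condition in part (2), we may assume $g(u)=e^{-u}$.

The function $G$ is the Laplace transform of

$$h(u)=\frac{u^{d/2-1}}{\Gamma(d/2)}\int e^{-u(Q+c_0)}\,d\upsilon_d,$$

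and so it is log-convex. With $c=c_0+z$, equation (4) says that $-G'(z)/G(z)=1$, and then $q+c=d/2$. Integrating (5) gives

$$\mathcal R_{g,Q}=\kappa_d\,\frac{\min_{z>0}e^zG(z)}{h(1)}.\tag{11}$$

*Step 2: the constant $v_*$.* For $0<v\le1/2$ put

$$j(w)=\sqrt{\frac v{v+w}},\qquad\omega(w)=1+e^{-w}-2v(1+j(w)).$$

Condition (6) says that $\omega\ge0$, and it fails at $w=0$ if $v>1/2$. The derivative $\omega'=j^3-e^{-w}$ has the sign of $w-\frac32\log(1+w/v)$. This function is strictly convex, vanishes at zero with negative slope, and tends to infinity. So $\omega$ has a unique minimizer $w_v>0$, at which

$$e^{-w}=j^3,\qquad\omega=(1+j)(1-j+j^2-2v).$$

The minimum value is continuous and strictly decreasing in $v$.

For $v=0.39$ we have $\frac32\log(1+3.4/v)>3.41$. Hence $w_v>3.4$, $j(w_v)<0.321$ and $1-j+j^2>0.782>2v$. For $v=0.392$ we have $\omega(3.4)<0$. So $0.390<v_*<0.392$.

For $v=v_*$ and $\Delta=w_{v_*}$, the minimum is zero, which means that

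$$2v\big(1+j(\Delta)\big)=1+j(\Delta)^3=1+e^{-\Delta}.\tag{12}$$

Note that (12) also holds for $v=1/2$ and $\Delta=0$.

Finally, $K$ is decreasing on $(0,3/2)$, and Stirling's inequality gives $\kappa_d\le\sqrt{d/(4\pi)}$. Together with $K(0.39)<3.04\sqrt\pi$, this yields the two bounds in terms of $\sqrt d$.

*Step 3: the upper bound.* Take $\Delta$, $\nu$ and $F$ from Proposition 4. Since $F$ is log-concave and nondecreasing, it is continuous at $1$, and there is $k\ge0$ with

$$F(u)\le F(1)e^{k(u-1)},\qquad u\ge0.\tag{13}$$

We use (13) to bound both the denominator and the numerator of (11).

The function $G_\Delta$ is the Laplace transform of the decreasing function $h_\Delta(u)=(1+e^{-\Delta u})/\sqrt{\pi u}$. Hence $h=h_\Delta*\nu$ almost everywhere. By continuity of $h$ and Fatou's lemma,

$$h(1)\ge\int_{[0,1)}h_\Delta(1-u)\,\nu(du).$$

Let $T$ have the law of $\nu$ restricted to $[0,1)$ and normalized. By (13), $1-T$ is stochastically smaller than $W=\min(E/k,1)$, where $E$ is standard exponential and $W=1$ if $k=0$. So $h(1)$ is at least $F(1)$ times the expectation of $h_\Delta(W)$.

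Put $H(y)=\int_0^1e^{-yu^2}du$ and $w=k+\Delta$. Evaluating this expectation gives

$$\frac{\sqrt\pi\,h(1)}{F(1)}\ge\big(e^{-k}+2kH(k)\big)+\big(e^{-w}+2kH(w)\big).\tag{14}$$

Differentiation in $k$ shows that

$$e^{-k}+2kH(k)=1+\int_0^kH(y)\,dy.\tag{15}$$

For the numerator take $z=k+v$ with $0<v\le1/2$. By (13),

$$\int e^{-zu}\,\nu(du)=z\int_0^\infty e^{-zu}F(u)\,du\le F(1)e^{-k}\,\frac zv.$$

Multiplying by $e^zG_\Delta(z)$ gives

$$\frac{\sqrt\pi\,e^zG(z)}{F(1)}\le K(v)\big(2(k+v)j(k)+2(k+v)j(w)\big),\tag{16}$$

where

$$2(k+v)j(k)=2v+\int_0^kj(y)\,dy.\tag{17}$$

If $Z$ is standard normal, then $|Z|$ has density less than one, so it is stochastically larger than a uniform variable on $(0,1)$. Therefore

$$H(y)\ge E\big(e^{-yZ^2}\big)=(1+2y)^{-1/2}\ge j(y),\qquad y\ge0.$$

For part (1), take $v=v_*$. By (17), (6) and $j\le H$, the bracket in (16) satisfies

$$2v(1+j(w))+\int_0^kj+2kj(w)\ \le\ 1+e^{-w}+\int_0^kH+2kH(w).$$

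By (15), the last expression is the right side of (14). Thus $e^zG(z)\le K(v_*)h(1)$.

For part (2), we have $\Delta=0$ and $w=k$, and we take $v=1/2$. The bracket in (16) is then $2(1+\int_0^kj)$, while the right side of (14) is $2(1+\int_0^kH)$. Thus $e^zG(z)\le K(1/2)h(1)$.

In view of (11), both upper bounds follow.

*Step 4: sharpness.* Let $(v,\Delta)$ be either of the two pairs satisfying (12), and consider

$$Q_L(x)=L(x_2^2+\dots+x_d^2)-\frac\Delta2\,x_1.$$

Here $b_1=\Delta/4$, $c_0=\Delta/2$ and $\varphi(\tau)=\tau+b_1^2/\tau$. In particular $b_1=0$ for the pair $(1/2,0)$. The solution $\tau>b_1$ of $\varphi(\tau)=c_0+z$ does not depend on $L$, and it satisfies $z=(\tau-b_1)^2/\tau$ and $z+\Delta=(\tau+b_1)^2/\tau$. So (3) becomes

$$G(z)=\tfrac12\,G_\Delta(z)\,(L+\tau)^{-(d-1)/2}.$$

Laplace's method at the two points $(\pm1,0,\dots,0)$ gives

$$L^{(d-1)/2}h(1)\to\frac{1+e^{-\Delta}}{2\sqrt\pi}\qquad\text{as }L\to\infty.$$

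The convex functions $e^zG(z)/h(1)$ therefore converge pointwise to the strictly convex function $\sqrt\pi\,e^zG_\Delta(z)/(1+e^{-\Delta})$. By (12),

$$-\frac{G_\Delta'(v)}{G_\Delta(v)}=\frac{1+j(\Delta)^3}{2v(1+j(\Delta))}=1.$$

So the limit has its minimum at the interior point $z=v$, and by convexity the minima converge as well. Using (12) once more, the limiting minimum is

$$\frac{\sqrt\pi\,e^v\,(1+j(\Delta))}{\sqrt v\,(1+e^{-\Delta})}=K(v).$$

By (11), the rejection constants of these Fisher–Bingham targets tend to $K(v)\kappa_d$. □
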